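# Making the Analysis of Byzantine Decentralized Learning Simple

Claude

*Autonomous unpublished manuscript*

**Abstract**

MoNNA is a peer-to-peer learning algorithm that combines local momentum with nearest-neighbor averaging. Farhadkhani et al. proved that, in an asynchronous system of $n \geq 11f$ nodes of which $f$ are Byzantine, it solves smooth non-convex problems at the rate $\mathcal{O}(\sqrt{(1+f)/(nT)})$. Their proof takes more than twenty pages. It compares the outputs of every pair of nodes, solves a drift recursion with memory, and builds a Lyapunov function. Does the theorem need this machinery?

We show that it does not. One inequality about a single node's output replaces the pairwise comparison. A mean-square norm on whole trajectories then turns the rest of the analysis into a few linear inequalities between real numbers. The proof is self-contained and recovers the theorem with its explicit constants, for every honest node, including under data heterogeneity. It also shows that $n > 10f$ suffices and that consistent broadcast is unnecessary in this regime.

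## 1 Introduction

In decentralized learning, each node alternates between a stochastic gradient step and an averaging step with its peers. When some peers are Byzantine and messages can be delayed arbitrarily, the average must be replaced by a robust, non-linear rule. The honest models then drift apart, and the adversary can push their mean. An earlier solution for non-convex losses [3] controls these effects with growing batch sizes, at a large cost in gradient computations.

Farhadkhani, Guerraoui, Gupta, Hoang, Pinot and Stephan [5, 6] avoided this cost with MoNNA, whose gradient complexity is within a factor $\mathcal{O}(1+f)$ of fault-free decentralized SGD. Later work on sparse graphs [7] and randomized communication [4] introduced new mixing guarantees, but obtains convergence through the framework of [6]. We know of no shorter proof of the convergence theorem itself (see Section 5). This leads us to ask:

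**Can the convergence of MoNNA be proved by a short and direct argument, with no loss in the guarantee?**

**Contributions.** We give such an argument. It rests on three observations.

1. **One node at a time.** Nearest-neighbor averaging brings the honest vectors closer, in mean square, to their mean *before* the exchange. This follows from a bound on each output separately, and it controls both disagreement and bias.

2. **One norm for the whole run.** In the mean-square norm over iterations, momentum is a linear map that expands no sequence and shrinks the noise. The coupling between model drift and momentum drift becomes two scalar inequalities.

3. **One change of variable.** After a classical shift, the honest mean performs gradient descent with an error. The usual descent inequality then applies to the loss itself.

**Technical challenges.** The first observation depends on constants. The single-node estimate in [5, Eq. (33)] gives the factor $16f/(n-2f)$, which is $16/9$ at $n = 11f$ and so is not a contraction. Contraction is proved there by a separate pairwise argument that relies on consistent broadcast. We lower the factor to $9f/(n-f)$ by centering the coefficients before applying Cauchy–Schwarz, which removes the pairwise argument.

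## 2 Preliminaries: Setting and Assumptions

There are $n$ nodes. A set $\mathcal{H}$ of $h := n-f$ nodes is honest, and the others are Byzantine. Honest node $i$ has a data distribution $\mathcal{D}_i$ and a loss $Q^{(i)}(\theta) := \mathbb{E}_{x\sim\mathcal{D}_i}[q(\theta,x)]$ on $\mathbb{R}^d$. The goal is an approximate stationary point of $Q := \frac1h\sum_{i\in\mathcal{H}}Q^{(i)}$, whose infimum $Q^*$ is finite. A bar always denotes the average over $\mathcal{H}$.

### 2.1 Losses

We work under the assumptions of [5, 6].

**Assumption 1** (Smoothness). For each $i\in\mathcal{H}$, the gradient $\nabla Q^{(i)}$ is $L$-Lipschitz.

**Assumption 2** (Noise). For each $i\in\mathcal{H}$ and $\theta$, if $x\sim\mathcal{D}_i$ then $\nabla q(\theta,x)$ has mean $\nabla Q^{(i)}(\theta)$ and $\mathbb{E}\|\nabla q(\theta,x)-\nabla Q^{(i)}(\theta)\|^2\le\sigma^2$.

**Assumption 3** (Heterogeneity). For each $\theta$, $\frac{1}{h^2}\sum_{i,j\in\mathcal{H}}\|\nabla Q^{(i)}(\theta)-\nabla Q^{(j)}(\theta)\|^2\le R^2$.

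With $\zeta := R/\sqrt2$, the last assumption is equivalent to $\frac1h\sum_{i \in \mathcal H}\|\nabla Q^{(i)}(\theta)-\nabla Q(\theta)\|^2\le\zeta^2$. Identical distributions give $R=0$.

### 2.2 Byzantine nodes and asynchrony

Communication is round-based, as in [5]. In each round, an honest node obtains one vector from each of $n-f-1$ other nodes. The adversary chooses these senders and the Byzantine vectors, knowing everything computed up to that round. Unlike [5], we allow a Byzantine node to send different vectors to different recipients.

Let $\mathcal{P}_t$ be the history of iterations $1,\dots,t-1$, including the adversary's choices. Given $\mathcal{P}_t$, the honest samples of iteration $t$ are independent, with laws $\mathcal{D}_i$.

## 3 MoNNA: The Algorithm

The theorem concerns MoNNA with one coordination round per iteration ($K=1$ in [5]).

> **Algorithm 1: MoNNA [5], at honest node $i$**
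>
> **Initialization:** a model $\theta_1^{(i)}=\theta_1$ common to all honest nodes, and $m_0^{(i)}=0$.
>
> For $t=1,\dots,T$:
>
> 1. **Local update.** Draw $x\sim\mathcal{D}_i$, let $g_t^{(i)}=\nabla q(\theta_t^{(i)},x)$, and set
> $$m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)},\qquad \theta_{t+1/2}^{(i)}=\theta_t^{(i)}-\gamma m_t^{(i)}.$$
> 2. **Nearest-neighbor averaging (NNA).** Send $\theta_{t+1/2}^{(i)}$ and collect vectors from $n-f-1$ other nodes. Discard the $f$ farthest from $\theta_{t+1/2}^{(i)}$, breaking ties arbitrarily. Let $\theta_{t+1}^{(i)}$ be the mean of the $n-2f$ vectors kept, the node's own included.
>
> **Output:** $\hat\theta^{(i)}$, drawn uniformly from $\theta_1^{(i)},\dots,\theta_T^{(i)}$.

In [5], vectors are sent by signed echo broadcast. This only restricts the adversary, so our analysis covers it.

## 4 Theoretical Analysis

### 4.1 Main convergence result

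Let $\Delta := Q(\theta_1)-Q^*$. The following statement is Theorem 2 of [5], and its case $R=0$ is Theorem 1 of [5]. We give the parameters and exponents as they are derived in [5, Appendix B.2, Eq. (22)]. As in that work, $L$, $\sigma$ and $\Delta$ are positive, so that $\gamma$ is well defined and positive.

**Theorem 1** (Farhadkhani et al. [5]). *Let Assumptions 1–3 hold and let $n\ge 11f$. Define*
$$\alpha:=\frac{9.88f}{h},\qquad \lambda:=\frac{9f}{h},\qquad c_1:=\frac1h+9\lambda+\frac{3\alpha(1+\alpha)}{(1-\alpha)^2}(8+27\lambda),$$
$$c_2:=8L\Delta,\qquad c_3:=\frac{18\alpha(1+\alpha)}{(1-\alpha)^2}.$$
*Run Algorithm 1 with $T\ge\frac{c_2}{\sigma^2c_1}\max\{1,\frac{c_3}{48}\}$, $\gamma=\frac{1}{12L}\sqrt{\frac{c_2}{\sigma^2c_1T}}$ and $\beta=\sqrt{1-12\gamma L}$. Then every $i\in\mathcal{H}$ satisfies*
$$\begin{aligned}\mathbb{E}\|\nabla Q(\hat\theta^{(i)})\|^2\le{}& 36\sqrt{\frac{\sigma^2c_1c_2}{T}}+\frac{c_2c_3h}{48c_1T}\Big(2+\frac{3R^2}{\sigma^2}\Big)+\frac{36}{hT^{3/2}}\sqrt{\frac{\sigma^2c_2}{c_1}}\\&+9\big(4c_3+3\lambda(4c_3+9)\big)R^2.\end{aligned}$$

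We obtain it by substitution in the following bound, which holds for every horizon.

**Theorem 2.** *Let Assumptions 1–3 hold and let $n>10f$. Define $\rho:=3\sqrt{f/h}<1$ and $\chi:=\rho/(1-\rho)$. Run Algorithm 1 with*
$$0<\gamma L\le\tfrac1{12},\qquad \gamma L\chi\le\tfrac13,\qquad \beta=\sqrt{1-12\gamma L},\tag{1}$$
*and put $\nu:=\sigma\sqrt{12\gamma L}$. Then, for all $T\ge1$ and $i\in\mathcal{H}$,*
$$\Big(\mathbb{E}\|\nabla Q(\hat\theta^{(i)})\|^2\Big)^{1/2}\le\frac32\left(\sqrt{\frac{2\Delta}{\gamma T}}+\frac{\nu}{\sqrt h}+2\chi\nu\right)+3\chi\zeta+\frac32\gamma L\chi\sqrt h\,(\nu+\zeta).\tag{2}$$

*Proof sketch.* We compare each model with the honest mean $y_t$ taken just before the last exchange, and each momentum with the momentum of the exact gradients along $y$. Call the two deviations $u$ and $w$. In the mean-square norm $\|\cdot\|_T$ over the run, NNA gives $\|u\|_T\le\gamma\chi\|w\|_T$, and smoothness gives $\|w\|_T\le\nu+\zeta+L\|u\|_T$. Together these bound both deviations. Hence $y$ follows momentum gradient descent with a controlled error, and the descent inequality concludes. Appendix A contains the complete proof. ∎

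### 4.2 Consequences and comparison

**Homogeneous data.** The second term in Theorem 1 carries a factor $h$, which comes from passing from the average node to a given node. Our NNA bound holds node by node, so this term can be dropped when $R=0$.

**Corollary 1.** *In the setting of Theorem 1 with $R=0$, every $i\in\mathcal{H}$ satisfies*
$$\mathbb{E}\|\nabla Q(\hat\theta^{(i)})\|^2\le 19\sqrt{\sigma^2c_1c_2/T}.$$

Since $c_1\in\mathcal{O}((1+f)/n)$, this is the announced rate with no lower-order term.

**What is removed.** Table 1 compares the two proofs. Ours uses no lemma of [5, 6] and no external convergence theorem.

| | Proof in [5] | This proof |
|---|---|---|
| NNA | Two bounds, one by pairwise comparison | One single-node bound |
| Drift | Recursion with memory, solved by induction | Two scalar inequalities |
| Momentum bias | Separate recursion and Lyapunov function | Change of variable |
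| Consistent broadcast | Used | Not used |
| Tolerance with one round | $n\ge11f$ | $n>10f$ |

*Table 1: Ingredients of the two proofs.*

## 5 Conclusion & Discussion

The convergence theorem for MoNNA follows from one geometric estimate and a few triangle inequalities. We have not revisited the auxiliary result of [5] for $n>5f$, which uses several rounds per iteration and has a weaker rate. Several of our ingredients have precedents, which we describe below.

**Robust mixing.** Matching each retained Byzantine vector with a discarded honest one is the basic device in the analyses of NNA [5] and nearest-neighbor mixing [2]. Contraction around the input mean appears in [2], and Gaucher, Dieuleveut and Hendrikx [7] study it under the name *$r$-robustness*. The latter work is the closest to our Lemma 1. It proves this property for NNA without consistent broadcast, but in a synchronous system where every honest vector arrives. Our centered estimate establishes it when each node may also miss $f$ honest vectors, throughout the range required by Theorem 1.

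**Momentum.** The role of momentum in reducing the noise available to an attacker was analyzed in [10]. The shift in Lemma 4 is the standard auxiliary sequence for the heavy-ball method [9], used for distributed momentum SGD in [13]. Otsuka et al. [12, Appendix C.1] analyze server-based robust SGD through the point reached by the honest average update, and our sequence $y$ is a peer-to-peer analogue. The descent inequality with errors is standard [1], and [8] develops the view of server-based Byzantine optimization as inexact gradient descent.

**Trajectory norms.** Closing a loop of inequalities between norms of sequences is the small-gain method of control theory. Nedić, Olshevsky and Shi [11] used it in decentralized optimization. Here it absorbs the non-Markovian drift that [5] identifies as a main obstacle.

## References

[1] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

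[2] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In *AISTATS*, 2023.

[3] E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L.-N. Hoang, and S. Rouault. Collaborative learning in the jungle (decentralized, Byzantine, heterogeneous, asynchronous and nonconvex learning). In *NeurIPS*, 2021.

[4] A. El Mrini, S. Farhadkhani, and R. Guerraoui. Robust and efficient collaborative learning. arXiv:2510.08311, 2025.

[5] S. Farhadkhani, R. Guerraoui, N. Gupta, L.-N. Hoang, R. Pinot, and J. Stephan. Making Byzantine decentralized learning efficient. arXiv:2209.10931v1, 2022.

[6] S. Farhadkhani, R. Guerraoui, N. Gupta, L.-N. Hoang, R. Pinot, and J. Stephan. Robust collaborative learning with linear gradient overhead. In *ICML*, PMLR 202:9761–9813, 2023.

[7] R. Gaucher, A. Dieuleveut, and H. Hendrikx. Unified breakdown analysis for Byzantine robust gossip. In *ICML*, 2025.

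[8] R. Gaucher, A. Dieuleveut, and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

[9] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

[10] S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. In *ICML*, 2021.

[11] A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633, 2017.

[12] K. Otsuka, M. Meyer, Y. Takezawa, M. Yamada, and A. Koloskova. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.

[13] H. Yu, R. Jin, and S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. In *ICML*, 2019.

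## A Proof of the Main Theorem

### A.1 Skeleton of the proof

The proof has four steps, each with one lemma. All four lemmas are stated under the hypotheses of Theorem 2.

**Notation.** For a random sequence $a=(a_t)_{t\le T}$, and for a family $b=(b^{(i)})_{i\in\mathcal{H}}$ of such sequences, let
$$\|a\|_T^2:=\frac1T\sum_{t=1}^T\mathbb{E}\|a_t\|^2,\qquad \|b\|_T^2:=\frac1h\sum_{i\in\mathcal{H}}\|b^{(i)}\|_T^2 .$$
These are $L^2$ norms, so they satisfy the triangle inequality. Moreover,
$$\|b\|_T^2=\|\bar b\|_T^2+\|b-\bar b\|_T^2\qquad\text{and}\qquad \|b^{(i)}\|_T\le\sqrt h\,\|b\|_T.\tag{3}$$

#### Step-I: NNA contracts around the input mean

**Lemma 1.** *Let $(x^{(j)})_{j\in\mathcal{H}}$ be the honest inputs to a round of NNA, and let $s^2:=\frac1h\sum_{j\in\mathcal{H}}\|x^{(j)}-\bar x\|^2$. The output $x_+^{(i)}$ of each honest node satisfies*
$$\|x_+^{(i)}-\bar x\|\le\rho\Big(\tfrac14\|x^{(i)}-\bar x\|+\tfrac34s\Big).\tag{4}$$
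*Consequently, $\frac1h\sum_{i\in\mathcal{H}}\|x_+^{(i)}-\bar x\|^2\le\rho^2s^2$.*

In particular, the honest outputs are bounded linearly by the honest inputs. The gradients grow at most linearly and the noise has finite variance. By induction on $t$, all honest variables are therefore square-integrable, and every norm below is finite.

#### Step-II: Momentum as a linear map

Define $(Ma)_t:=(1-\beta)\sum_{\tau=1}^t\beta^{t-\tau}a_\tau$, so that $m^{(i)}=Mg^{(i)}$. Let $\xi_t^{(i)}:=g_t^{(i)}-\nabla Q^{(i)}(\theta_t^{(i)})$ be the gradient noise.

**Lemma 2.** *Every sequence $a$ satisfies $\|Ma\|_T\le\|a\|_T$. Furthermore, $\|M\xi^{(i)}\|_T\le\nu$ for each $i\in\mathcal{H}$, and $\|M\bar\xi\|_T\le\nu/\sqrt h$.*

#### Step-III: Model drift and momentum drift

Define a reference trajectory and its exact momentum by
$$y_1:=\theta_1,\qquad y_{t+1}:=\bar\theta_{t+1/2},\qquad p:=M\,\nabla Q(y),$$
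where $\nabla Q(y)$ is the sequence $(\nabla Q(y_t))_t$. The deviations from this reference are
$$u^{(i)}:=\theta^{(i)}-y,\qquad w^{(i)}:=m^{(i)}-p,\qquad r^{(i)}:=u^{(i)}-\gamma w^{(i)}.$$
The local update reads $\theta_{t+1/2}^{(i)}=y_t-\gamma p_t+r_t^{(i)}$. Averaging over $\mathcal{H}$ and writing $e:=\bar w-\bar u/\gamma$, we get
$$y_{t+1}=y_t-\gamma(p_t+e_t)\qquad\text{and}\qquad\theta_{t+1/2}^{(i)}-y_{t+1}=r_t^{(i)}-\bar r_t.\tag{5}$$

**Lemma 3.** *We have*
$$\|w\|_T\le\tfrac32(\nu+\zeta),\qquad \|u\|_T\le\tfrac32\gamma\chi(\nu+\zeta),\qquad\|e\|_T\le\frac{\nu}{\sqrt h}+\tfrac{13}{8}\chi(\nu+\zeta).$$

#### Step-IV: Descent

**Lemma 4.** *We have $\|\nabla Q(y)\|_T\le\frac32\Big(\sqrt{2\Delta/(\gamma T)}+\|e\|_T\Big)$.*

### A.2 Proof of Theorem 2

The left-hand side of (2) equals $\|\nabla Q(\theta^{(i)})\|_T$. By smoothness, it is at most $\|\nabla Q(y)\|_T+L\|u^{(i)}\|_T$. Lemmas 3 and 4, with $\frac32\cdot\frac{13}{8}\le\frac52$, give
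$$\|\nabla Q(\theta^{(i)})\|_T\le\frac32\left(\sqrt{\frac{2\Delta}{\gamma T}}+\frac{\nu}{\sqrt h}\right)+\frac52\chi(\nu+\zeta)+L\|u^{(i)}\|_T.\tag{6}$$
By (3) and Lemma 3, $\|u^{(i)}\|_T\le\frac32\gamma\chi\sqrt h\,(\nu+\zeta)$, and (2) follows. ∎

### A.3 Proof of Theorem 1

We substitute the parameters in (2). Since $\rho^2=\lambda\le\alpha<1$,
$$\chi^2=\frac{\lambda(1+\sqrt\lambda)^2}{(1-\lambda)^2}\le\frac{2\alpha(1+\alpha)}{(1-\alpha)^2}=\frac{c_3}{9},\qquad\text{and hence}\qquad c_1\ge\frac1h+12\chi^2.$$
We have $\gamma^2L^2=c_2/(144\sigma^2c_1T)$, so the condition on $T$ says that $\gamma L\le\frac1{12}$ and $c_3\gamma^2L^2\le\frac13$. Thus $(\gamma L\chi)^2\le\frac1{27}$, and (1) holds.

Let $B:=\sqrt{\sigma^2c_1c_2/T}$. The choice of $\gamma$ gives $2\Delta/(\gamma T)=3B$ and $\nu^2=B/c_1$. By Cauchy–Schwarz,
$$\Big(\frac1{\sqrt h}+2\chi\Big)^2\le\Big(1+\frac13\Big)\Big(\frac1h+12\chi^2\Big)\le\frac43c_1.$$
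Call the three summands of (2) $X$, $Y$ and $Z$. Using $(\nu+\zeta)^2\le2\sigma^2+R^2$, we obtain
$$X^2\le\frac94\Big(\sqrt3+\frac2{\sqrt3}\Big)^2B\le19B,\qquad Y^2\le\frac{c_3R^2}{2},\qquad Z^2\le\frac{c_3h\gamma^2L^2}{4}(2\sigma^2+R^2).\tag{7}$$
Since $(X+Y+Z)^2\le\frac32X^2+6Y^2+6Z^2$,
$$\mathbb{E}\|\nabla Q(\hat\theta^{(i)})\|^2\le29B+3c_3R^2+\frac{c_2c_3h}{96c_1T}\Big(2+\frac{R^2}{\sigma^2}\Big).$$
Each term is at most its counterpart in Theorem 1. ∎

### A.4 Proof of Lemma 1

NNA commutes with translations, so we assume $\bar x=0$. Let $\delta:=f/h<1/9$, and fix $i\in\mathcal{H}$.

Node $i$ keeps $h-f$ vectors, of which some number $k\le f$ are Byzantine. The set $U$ of honest nodes whose vectors are not kept therefore has size $f+k$. At most $f-k$ of the $f$ discarded vectors are Byzantine. Hence $U$ contains a set $V$ of $k$ nodes whose vectors were received and discarded.

Match the kept Byzantine vectors bijectively with $V$. If $v$ is matched with $j$, then $\|v-x^{(i)}\|\le\|x^{(j)}-x^{(i)}\|$, and so
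$$\|v\|\le2\|x^{(i)}\|+\|x^{(j)}\|.$$
Because $\sum_{j\in\mathcal{H}}x^{(j)}=0$, the kept honest vectors sum to $\sum_{j\in\mathcal{H}}(c-\mathbf 1_{j\in U})\,x^{(j)}$ for every real $c$. Take $c:=3\delta\in[0,1]$. Adding the Byzantine and honest contributions gives
$$(h-f)\|x_+^{(i)}\|\le2f\|x^{(i)}\|+\sum_{j\in\mathcal{H}}\omega_j\|x^{(j)}\|,$$
where $\omega_j$ equals $2-c$ on $V$, $1-c$ on $U\setminus V$, and $c$ elsewhere. As $k\le f$,
$$\sum_{j\in\mathcal{H}}\omega_j^2=4k(1-c)+f(1-2c)+hc^2\le5f-6cf+hc^2=f(5-9\delta).$$
Applying Cauchy–Schwarz and dividing by $h-f=h(1-\delta)$, we obtain
$$\|x_+^{(i)}\|\le\sqrt\delta\left(\frac{2\sqrt\delta}{1-\delta}\,\|x^{(i)}\|+\frac{\sqrt{5-9\delta}}{1-\delta}\,s\right).$$
The first fraction is at most $3/4$ because $\delta\le1/9$. The second is at most $9/4$ because $81(1-\delta)^2-16(5-9\delta)=(1-9\delta)^2\ge0$. Since $\rho=3\sqrt\delta$, this proves (4).

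By convexity, (4) implies $\|x_+^{(i)}\|^2\le\rho^2(\frac14\|x^{(i)}\|^2+\frac34s^2)$. Averaging over $i$ gives the last claim. ∎

### A.5 Proof of Lemma 2

The delay $S(a_1,\dots,a_T):=(0,a_1,\dots,a_{T-1})$ does not increase $\|\cdot\|_T$. By the triangle inequality, neither does $M=(1-\beta)\sum_{k\ge0}\beta^kS^k$.

Given $\mathcal{P}_t$, the noises of iteration $t$ are centered and independent, and all earlier noises are determined. The vectors $\xi_t^{(i)}$ are thus pairwise orthogonal in $L^2$. It follows that
$$\mathbb{E}\|(M\xi^{(i)})_t\|^2\le(1-\beta)^2\sum_{k\ge0}\beta^{2k}\sigma^2=\frac{1-\beta}{1+\beta}\,\sigma^2\le(1-\beta^2)\sigma^2=\nu^2.$$
The same computation applies to $\bar\xi$, with $\mathbb{E}\|\bar\xi_t\|^2\le\sigma^2/h$. ∎

### A.6 Proof of Lemma 3

The honest NNA inputs at iteration $t$ have mean $y_{t+1}$. By Lemma 1 and (5),
$$\frac1h\sum_{i\in\mathcal{H}}\|u_{t+1}^{(i)}\|^2\le\frac{\rho^2}{h}\sum_{i\in\mathcal{H}}\|r_t^{(i)}-\bar r_t\|^2.$$
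Take expectations and sum over $t<T$. Since $u_1=0$, using (3) we get $\|u\|_T\le\rho\|r\|_T\le\rho\|u\|_T+\rho\gamma\|w\|_T$. Therefore
$$\|u\|_T\le\gamma\chi\|w\|_T.\tag{8}$$
By linearity of $M$, we have $w^{(i)}=M\xi^{(i)}+M\phi^{(i)}+M\psi^{(i)}$, where
$$\phi_t^{(i)}:=\nabla Q^{(i)}(\theta_t^{(i)})-\nabla Q^{(i)}(y_t),\qquad\psi_t^{(i)}:=\nabla Q^{(i)}(y_t)-\nabla Q(y_t).$$
Assumptions 1 and 3 give $\|\phi\|_T\le L\|u\|_T$ and $\|\psi\|_T\le\zeta$, and $\bar\psi=0$ by definition of $Q$. Lemma 2 and (3) then yield
$$\|w\|_T\le\nu+\zeta+L\|u\|_T\qquad\text{and}\qquad\|\bar w\|_T\le\frac{\nu}{\sqrt h}+L\|u\|_T.\tag{9}$$
By (8) and (1), $L\|u\|_T\le\frac13\|w\|_T$. The first inequality in (9) now gives the bound on $w$, and (8) gives the bound on $u$. Finally,
$$\|e\|_T\le\|\bar w\|_T+\frac{\|u\|_T}{\gamma}\le\frac{\nu}{\sqrt h}+\frac{13}{12}\cdot\frac{\|u\|_T}{\gamma}\le\frac{\nu}{\sqrt h}+\frac{13}{8}\chi(\nu+\zeta).\qquad∎$$

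### A.7 Proof of Lemma 4

Let $G:=\|\nabla Q(y)\|_T$. With $p_0:=0$, define $z_t:=y_t-\frac{\gamma\beta}{1-\beta}\,p_{t-1}$ for $t\le T+1$. Since $1-\beta=12\gamma L/(1+\beta)\ge6\gamma L$, smoothness and Lemma 2 give
$$\|\nabla Q(z)-\nabla Q(y)\|_T\le\tfrac16\|p\|_T\le\tfrac16G.\tag{10}$$
Combining (5) with $p_t-\beta p_{t-1}=(1-\beta)\nabla Q(y_t)$, we find
$$z_1=\theta_1,\qquad z_{t+1}=z_t-\gamma v_t,\qquad\text{where }v_t:=\nabla Q(y_t)+e_t.$$
As $Q$ is $L$-smooth and $\gamma L\le1$,
$$Q(z_{t+1})-Q(z_t)\le-\gamma\langle\nabla Q(z_t),v_t\rangle+\frac\gamma2\|v_t\|^2=\frac\gamma2\Big(\|v_t-\nabla Q(z_t)\|^2-\|\nabla Q(z_t)\|^2\Big).$$
Summing over $t$ and taking expectations yields $\|\nabla Q(z)\|_T^2\le\frac{2\Delta}{\gamma T}+\|v-\nabla Q(z)\|_T^2$. We take square roots and use (10) on both sides:
$$\frac56G\le\|\nabla Q(z)\|_T\le\sqrt{\frac{2\Delta}{\gamma T}}+\|e\|_T+\frac16G.$$
Rearranging proves the lemma, and completes the proofs of Theorems 1 and 2. ∎

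## B Proof of Corollary 1

This refinement is not needed for either theorem. Let $R=0$, so that $\zeta=0$ and $\psi=0$ in Section A.6. Then $\|w^{(i)}\|_T\le\nu+L\|u^{(i)}\|_T$, and hence $\|r^{(i)}\|_T\le\frac{13}{12}\|u^{(i)}\|_T+\gamma\nu$. Lemma 3 and the identity $\rho(\chi+1)=\chi$ give $\rho\|r\|_T\le\frac32\gamma\chi\nu$.

Apply (4) to node $i$ at each iteration, and use (5), (3) and $\rho\le\min\{1,\chi\}$:
$$\|u^{(i)}\|_T\le\frac\rho4\|r^{(i)}-\bar r\|_T+\frac{3\rho}4\|r-\bar r\|_T\le\frac\rho4\|r^{(i)}\|_T+\rho\|r\|_T\le\frac13\|u^{(i)}\|_T+2\gamma\chi\nu.$$
Therefore $L\|u^{(i)}\|_T\le3\gamma L\chi\nu\le\chi\nu/4$. The right-hand side of (6) is then at most the quantity $X$ of Section A.3, and $X^2\le19B$ by (7). ∎
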